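# Frequent pairwise collaboration drives negative assortment in prisoner's dilemma on regular networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperation in the prisoner's dilemma is usually credited to positive assortment, meaning that cooperators meet one another more often than by chance. Bairagya, Newton and Chakraborty recently gave this reading to a model in which an individual either best responds alone or, with probability $p$, seeks a joint improvement with one neighbour. We ask whether the steady state of that model is in fact positively assorted. We answer the question for all $0<p<1$ on every finite regular network whose degree $l$ is below the benefit-to-cost ratio. Assortment is positive for $p<1/2$ and negative for $p>1/2$, and at $p=1/2$ all actions are independent. The mean fraction of cooperators exceeds one half exactly when assortment is negative, and cooperators then earn less than defectors on average. This fraction always lies between its mean-field value and its value $2p/(1+2p)$ for isolated couples. Both bounds are sharp, and they exchange roles at $p=1/2$. For fixed $p$, we also obtain the $1/l$ correction to mean-field theory from the spectrum of the network, with an error $O(l^{-3/2})$ that is uniform in the network. Complete and complete bipartite networks are the two extremes at this order. A weaker sign law holds on irregular networks whose degrees are all below the benefit-to-cost ratio. None of these results relies on a moment closure.

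## I. Introduction

Many explanations of cooperation share one ingredient. A cooperator pays a cost $c$ to give a benefit $b$, and she can recover the cost if her partners cooperate more often than those of a defector. When the two frequencies differ by $r$, cooperators earn more than defectors precisely if $rb>c$. This is Hamilton's rule [1], with relatedness read as an index of assortment [2–4].

Collaboration, in which neighbours change their actions together for mutual gain [5], offers another route. Angus and Newton [6] found numerically that it supports cooperation on sparse networks. Bairagya, Newton and Chakraborty [7] then introduced a minimal model, identified the threshold $b=lc$ for degree $l$, and studied the cooperative steady state on a ring through simulations and a pair approximation. They attribute this state to the positive local correlation that collaboration generates, and compare the mechanism with kin selection.

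The interpretation is plausible, because every successful collaboration leaves two cooperators side by side. However, it also removes two adjacent defectors, which works in the opposite direction. The present paper asks which effect prevails.

On regular networks with $b>lc$, the answer does not depend on the degree, the size or the shape of the network. Assortment has the sign of $\tfrac12-p$, where $p$ is the propensity to collaborate. Behind this is a single inequality: the probability that a cooperator's neighbour cooperates always lies between the population's cooperation level and $\tfrac12$. The same inequality gives the best possible bounds on the cooperation level over all such networks. We then determine, for large degree, where a given network falls between these bounds. We know of no earlier exact results on the correlations of this steady state.

Our main tool is an entropy balance, in the tradition of Holley [8] and Yau [9]. Here it is arranged so that the unknown higher correlations enter only through non-negative terms. Independent steady states at special parameter values are familiar in one-dimensional reaction–diffusion systems [10], and the comparison of a history with its time reverse is standard in fluctuation theorems [11]. Our main concern is what happens away from the special value. Rigorous corrections to mean-field theory in the inverse population size are due to Gast and collaborators [12], and closures have been used to obtain finite-degree corrections for epidemics on random regular networks [13]. The expansion below is in the inverse degree and holds for any population size.

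## II. Collaboration model

Place $N$ individuals on a finite simple network without isolated nodes, and let $l_i$ be the degree of $i$. A cooperator (C) gives $b$ to each neighbour at cost $c>0$ per neighbour, and a defector (D) gives nothing. As in Ref. [7], a uniformly chosen individual updates in one of two ways:

1. With probability $p$, she picks a uniformly random neighbour. If some joint change harms neither of them and benefits at least one, they adopt such a change.
2. With probability $q\equiv1-p$, she plays her best response, which is D.

**Throughout, we assume $0<p<1$ and $b>c\max_i l_i$.** On the ring, this is the active phase of Ref. [7].

Let $\Delta_i$ be $+1$ if $i$ switches to C, $-1$ if she switches to D, and $0$ otherwise. A joint change by neighbours $i$ and $j$ alters the payoff of $i$ by $b\Delta_j-cl_i\Delta_i$. This is negative if $\Delta_j=-1$, or if $\Delta_i=1$ and $\Delta_j=0$. Hence the only better response is DD→CC, which benefits both.

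We let each individual update at rate one in continuous time, which leaves the steady state unchanged. The transitions are

$$
\mathrm C\to\mathrm D\ \text{ at rate } q,\qquad
\mathrm{DD}\to\mathrm{CC}\ \text{ on the edge } ij \text{ at rate } \kappa_{ij}=p\Big(\frac1{l_i}+\frac1{l_j}\Big). \tag{1}
$$

Write $\eta_i=1$ if $i$ defects and $\eta_i=0$ otherwise, and let $\mathcal L$ be the generator of the process.

The process is irreducible. Any defector can be converted by first letting a neighbour defect, if necessary, and then converting both. Thus the all-C state can be reached from every state, and every state can be reached from it. There is therefore a unique stationary law $\mu$, and $\mu(\eta)>0$ for all $\eta$. Expectations refer to $\mu$ unless stated otherwise, so that $\mathbb E[\mathcal Lf]=0$ for every function $f$.

Except where stated, the network is regular of degree $l$, so that $\kappa_{ij}=2p/l$. Choose an ordered pair of neighbours $(I,J)$ uniformly and independently of $\eta$, and let $\mathrm P(\alpha\beta)$ be the probability that they play $\alpha$ and $\beta$. Our objects of interest are

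$$
x=\mathrm P(\mathrm C),\qquad s=\mathrm P(\mathrm C\mid \mathrm C),\qquad
r=\mathrm P(\mathrm C\mid\mathrm C)-\mathrm P(\mathrm C\mid\mathrm D)=\frac{s-x}{1-x}. \tag{2}
$$

The *assortment* $r$ is also the correlation coefficient of neighbouring actions. Per interaction, the mean payoff of a cooperator minus that of a defector is $rb-c$.

## III. Analysis and results

### A. Three regimes

Stationarity of the number of cooperators gives

$$
qx=2p\,\mathrm P(\mathrm{DD}). \tag{3}
$$

Since $\mathrm P(\mathrm{DD})=(1-x)^2+rx(1-x)=1-2x+sx$, this can be written in two ways:

$$
qx-2p(1-x)^2=2p\,r\,x(1-x),\qquad x=\frac{2p}{1+3p-2ps}. \tag{4}
$$

Setting $r=0$ gives the mean-field value $x_0$, and setting $s=\tfrac12$ gives a second benchmark $x_{\rm d}$:

$$
x_0=\frac{1+3p-\sqrt{(1-p)(1+7p)}}{4p},\qquad x_{\rm d}=\frac{2p}{1+2p}. \tag{5}
$$

The latter is exact for a population of isolated couples, or dyads ($l=1$). There, the balance of CC pairs reads $2q\,\mathrm P(\mathrm{CC})=2p\,\mathrm P(\mathrm{DD})=qx$, so that $s=\tfrac12$.

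**Theorem 1.** *On every finite $l$-regular network with $b>lc$, the steady state falls into three regimes.*

1. *If $0<p<\tfrac12$, then $r>0$, $\;x<s\le\tfrac12$, and $\;x_0<x\le x_{\rm d}<\tfrac12$.*
2. *If $p=\tfrac12$, then all $2^N$ configurations are equally likely.*
3. *If $\tfrac12<p<1$, then $r<0$, $\;\tfrac12\le s<x$, and $\;\tfrac12<x_{\rm d}\le x<x_0$.*

The bound $x_{\rm d}$ is attained by dyads, and Theorem 3 below shows that $x\to x_0$ as $l\to\infty$. Among regular networks in the active phase, isolated couples are therefore the best arrangement for cooperation when $p<\tfrac12$ and the worst when $p>\tfrac12$. The next two subsections prove Theorem 1.

### B. The point $p=1/2$

We first ask, on an arbitrary network, when the actions can be independent. Take a product law with odds $w_i=\mathrm P(\mathrm D_i)/\mathrm P(\mathrm C_i)\in(0,\infty)$. Dividing the master equation by the probability of $\eta$, we see that this law is stationary if and only if, for all $\eta$,

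$$
q\sum_i\Big[\frac{\eta_i}{w_i}-(1-\eta_i)\Big]+\sum_{\text{edges }ij}\kappa_{ij}\big[w_iw_j(1-\eta_i)(1-\eta_j)-\eta_i\eta_j\big]=0 .
$$

The left side is a multilinear polynomial, so all its coefficients must vanish. The quadratic ones give $w_iw_j=1$ on every edge. Since $\sum_{\rm edges}\kappa_{ij}=pN$, the full set of conditions is

$$
\mathrm P(\mathrm C_i)+\mathrm P(\mathrm C_j)=1\ \text{ on every edge},\qquad
\mathrm P(\mathrm D_i)\sum_{j\sim i}\kappa_{ij}=q,\qquad p=\tfrac12 . \tag{6}
$$

On a regular network, $\sum_{j\sim i}\kappa_{ij}=2p$, so the uniform law satisfies Eq. (6) at $p=\tfrac12$. This proves case 2. It also shows that $\mu$ is never a product law when $p\ne\tfrac12$.

A symmetry explains why this point is special. Reverse a history in time and interchange C and D. Each transition in Eq. (1) is mapped to itself, so only the waiting times distinguish the probabilities of the two histories. Let $N_C$ and $N_D$ count individuals, and let $N_{CC}$ and $N_{DD}$ count edges. The rate of leaving a state is $qN_C+(2p/l)N_{DD}$. Because $N_{CC}-N_{DD}=\tfrac l2(N_C-N_D)$, interchanging C and D raises this rate by $(2p-1)(N_C-N_D)$.

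Now start from the uniform law, and let $X_T$ be the cooperator fraction averaged over the time interval $[0,T]$. Comparing each history with its mirror image gives, for every $T>0$,

$$
\mathrm{Prob}(X_T\in dz)=e^{(2p-1)(2z-1)NT}\;\mathrm{Prob}(1-X_T\in dz). \tag{7}
$$

At $p=\tfrac12$, a history and its mirror image are equally likely.

### C. Entropy balance

Let $\eta^i$ and $\eta^{ij}$ denote $\eta$ with the indicated actions reversed. In the identity $\mathbb E[\mathcal L\ln\mu]=0$, individual switches occur at total mean rate $qNx$. Joint switches occur at total mean rate $pN\,\mathrm P(\mathrm{DD})$, which equals $qNx/2$ by Eq. (3). Therefore

$$
2\,\mathbb E\Big[\ln\frac{\mu(\eta)}{\mu(\eta^{I})}\,\Big|\,\mathrm C_I\Big]+\mathbb E\Big[\ln\frac{\mu(\eta)}{\mu(\eta^{IJ})}\,\Big|\,\mathrm D_I\mathrm D_J\Big]=0. \tag{8}
$$

Let $\omega$ consist of the pair $(I,J)$ together with the actions of all other individuals. Let $\mu_{\alpha\beta}$ be the law of $\omega$ given that $I$ and $J$ play $\alpha$ and $\beta$. Then

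$$
\frac{\mu(\eta)}{Nl}=\mathrm P(\alpha\beta)\,\mu_{\alpha\beta}(\omega).
$$

Neither switch in Eq. (8) changes $\omega$. Write $H(\nu\|\nu')=\sum\nu\ln(\nu/\nu')$ for relative entropy, which is non-negative and vanishes only when $\nu=\nu'$. Conditioning on the action of $J$, we find that the first expectation in Eq. (8) equals

$$
s\Big[\ln\frac{\mathrm P(\mathrm{CC})}{\mathrm P(\mathrm{DC})}+H(\mu_{\rm CC}\|\mu_{\rm DC})\Big]+(1-s)\Big[\ln\frac{\mathrm P(\mathrm{CD})}{\mathrm P(\mathrm{DD})}+H(\mu_{\rm CD}\|\mu_{\rm DD})\Big]. \tag{9}
$$

The second equals

$$
\ln\frac{\mathrm P(\mathrm{DD})}{\mathrm P(\mathrm{CC})}+H(\mu_{\rm DD}\|\mu_{\rm CC}). \tag{10}
$$

Since $\mathrm P(\mathrm{CD})=\mathrm P(\mathrm{DC})$, the logarithms combine into a multiple of $\ln\Omega$, where

$$
\Omega=\frac{\mathrm P(\mathrm{CC})\,\mathrm P(\mathrm{DD})}{\mathrm P(\mathrm{CD})\,\mathrm P(\mathrm{DC})}
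$$

is the odds ratio. We obtain the exact identity

$$
(1-2s)\ln\Omega=2s\,H(\mu_{\rm CC}\|\mu_{\rm DC})+2(1-s)\,H(\mu_{\rm CD}\|\mu_{\rm DD})+H(\mu_{\rm DD}\|\mu_{\rm CC}). \tag{11}
$$

All higher correlations are on the right side, which is non-negative. Moreover, $\mathrm P(\mathrm{CC})\mathrm P(\mathrm{DD})-\mathrm P(\mathrm{CD})\mathrm P(\mathrm{DC})=x(s-x)$, so $\ln\Omega$ has the sign of $s-x$. Hence

$$
\big(\tfrac12-s\big)(s-x)\ge0. \tag{12}
$$

We can now finish the proof of Theorem 1. The function $qx-2p(1-x)^2$ is strictly increasing on $[0,1]$, vanishes at $x_0$, and equals $\tfrac12-p$ at $x=\tfrac12$. Together with Eq. (4), this gives

$$
\operatorname{sgn}(x-x_0)=\operatorname{sgn}r,\qquad
\operatorname{sgn}(x-x_{\rm d})=\operatorname{sgn}(s-\tfrac12),\qquad
\operatorname{sgn}(x_0-\tfrac12)=\operatorname{sgn}(p-\tfrac12).
$$

There are three possibilities.

1. If $r>0$, then Eq. (12) gives $x<s\le\tfrac12$. Hence $x_0<x\le x_{\rm d}$. In particular $x_0<\tfrac12$, so $p<\tfrac12$ and $x_{\rm d}<\tfrac12$.
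2. If $r=0$, then $\Omega=1$, and all three relative entropies in Eq. (11) vanish. Thus $\mu_{\rm CC}=\mu_{\rm DC}$ and $\mu_{\rm CD}=\mu_{\rm DD}$. It follows that $\mu(\eta)/\mu(\eta^i)=x/(1-x)$ whenever $i$ cooperates in $\eta$. So $\mu$ is a product law, and Eq. (6) gives $p=\tfrac12$.
3. If $r<0$, then Eq. (12) gives $\tfrac12\le s<x$. Hence $x_{\rm d}\le x<x_0$. In particular $x_0>\tfrac12$, so $p>\tfrac12$ and $x_{\rm d}>\tfrac12$.

These possibilities are exhaustive and lead to disjoint ranges of $p$, which proves Theorem 1. ∎

### D. Size of the assortment and Hamilton's rule

We next show that the assortment does not fade as the population grows, and we bound it from above. Let $n_i$ be the number of defecting neighbours of $i$, and let $\mathbb E_{\rm D}$ denote expectation given that $J$ defects. Define

$$
F=\frac{\mathbb E_{\rm D}[n_J^2]}{\mathbb E_{\rm D}[n_J]}-\mathbb E_{\rm D}[n_J].
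$$

This is the variance-to-mean ratio of the number of defectors around a defector.

**Theorem 2.** *On every finite $l$-regular network with $b>lc$ and $0<p<1$,*

$$
r=\frac{\frac12-F}{l}<\frac1{2l}. \tag{13}
$$

*Cooperators earn strictly less than defectors on average whenever $p\ge\tfrac12$ or $b\le2lc$. For $p\neq\tfrac12$, the quantity $|r|$ is bounded below by a positive constant that depends only on $p$ and $l$.*

To prove this, consider the number of DD edges. A defection by $i$ creates $n_i$ of them, and a joint switch on $ij$ destroys $n_i+n_j-1$. Stationarity gives

$$
qx\,l\,\mathrm P(\mathrm D\mid\mathrm C)=\frac{2p}{l}(1-x)\,\mathbb E_{\rm D}\big[n_J^2-\tfrac12n_J\big].
$$

Equation (3) reads $qx=(2p/l)(1-x)\mathbb E_{\rm D}[n_J]$, and $\mathbb E_{\rm D}[n_J]=l\,\mathrm P(\mathrm D\mid\mathrm D)$. Dividing the two balance equations, we get

$$
l\,\mathrm P(\mathrm D\mid\mathrm C)=l\,\mathrm P(\mathrm D\mid\mathrm D)+F-\tfrac12 .
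$$

This is the equality in Eq. (13), and $F>0$ because $\mu$ is positive everywhere. The statement about payoffs follows, since $rb<c$ if $r\le0$ or $b\le2lc$.

For the last statement, fix $p\ne\tfrac12$ and $l$, and suppose that $r\to0$ along a sequence of networks. Equations (2) and (4) give $x\to x_0$, $s\to x_0$ and $\Omega\to1$. By Eq. (11), $H(\mu_{\rm CD}\|\mu_{\rm DD})\to0$.

Let $m_{\rm C}$ and $m_{\rm D}$ be the mean numbers of defecting neighbours of $J$, other than $I$, under $\mu_{\rm CD}$ and $\mu_{\rm DD}$ respectively. Pinsker's inequality, $\sum|\nu-\nu'|\le\sqrt{2H(\nu\|\nu')}$, implies $m_{\rm D}-m_{\rm C}\to0$. Conditioning on the action of $I$ gives

$$
\frac{\mathbb E_{\rm D}[n_J^2]}{\mathbb E_{\rm D}[n_J]}=m_{\rm D}+1,\qquad
\mathbb E_{\rm D}[n_J]=\mathrm P(\mathrm C\mid\mathrm D)\,m_{\rm C}+\mathrm P(\mathrm D\mid\mathrm D)\,(m_{\rm D}+1).
$$

Hence $F=\mathrm P(\mathrm C\mid\mathrm D)(1+m_{\rm D}-m_{\rm C})\to x_0$. But Eq. (13) requires $F\to\tfrac12$, and $x_0\ne\tfrac12$. This contradiction proves Theorem 2. ∎

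In particular, the negative assortment for $p>\tfrac12$ persists on arbitrarily long rings.

Equation (13) also shows what the pair approximation does. It treats $n_J$ as binomial given the action of $J$, so that $F\approx\mathrm P(\mathrm C\mid\mathrm D)=x(1-r)$ and

$$
r\approx\frac{\frac12-x}{l-x}. \tag{14}
$$

For $l=2$, Eqs. (4) and (14) reproduce the fixed point of Ref. [7]. The change of sign is thus already implicit in that approximation, although it is not discussed there.

### E. Dependence on the network

Let $M$ be the adjacency matrix divided by $l$, with eigenvalues $\lambda_1,\dots,\lambda_N\in[-1,1]$. Define

$$
\Lambda=\frac lN\sum_{a=1}^N\frac{\lambda_a^2}{1+x_0\lambda_a}.
$$

**Theorem 3.** *Fix $0<p<1$. On every finite $l$-regular network with $b>lc$,*

$$
r=\Big(\frac12-x_0\Big)\frac{\Lambda}{l}+O(l^{-3/2}),\qquad
x=x_0+\frac{x_0^2}{1+x_0}\Big(\frac12-x_0\Big)\frac{\Lambda}{l}+O(l^{-3/2}), \tag{15}
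$$

*where the implied constants depend only on $p$. Moreover,*

$$
\frac1{1+x_0}\le\Lambda\le\frac1{1-x_0^2}. \tag{16}
$$

*The complete bipartite network $K_{l,l}$ attains the upper bound, and the complete network $K_{l+1}$ attains the lower bound up to $O(1/l)$.*

Equation (15) is proved in Appendix A. For Eq. (16), note that the weights $l\lambda_a^2/N$ sum to one, because $\operatorname{tr}M^2=N/l$. The mean of $\lambda_a$ under these weights is $(l/N)\operatorname{tr}M^3\ge0$. It therefore suffices to average the inequalities

$$
\frac1{1+x_0}\le\frac1{1+x_0\lambda}\le\frac{1-x_0\lambda}{1-x_0^2}\qquad(|\lambda|\le1).
$$

For $K_{l,l}$, the weight is divided equally between $\lambda=1$ and $\lambda=-1$. For $K_{l+1}$, the eigenvalue $1$ has weight $l/(l+1)$. This gives the two extremal statements.

Thus, among networks of degree $l$ and up to $O(l^{-3/2})$, cooperation is highest on $K_{l,l}$ and lowest on $K_{l+1}$ when $p<\tfrac12$. The order is reversed when $p>\tfrac12$. The pair approximation, Eq. (14), amounts to putting $\Lambda=1$ on every network.

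## IV. Beyond regular networks

The bounds on $x$ in Theorem 1 require regularity. Consider a star with $n$ leaves at $p=\tfrac12$. Equation (6) is satisfied when the hub cooperates with probability $n/(n+1)$ and each leaf with probability $1/(n+1)$. The mean fraction of cooperators is then $2n/(n+1)^2$, which tends to zero as the star grows.

The conflict between widespread cooperation and positive correlation survives, however. For an edge $ij$, let $s_{ij}=\mathrm P(\mathrm C_j\mid\mathrm C_i)$, let $\Omega_{ij}$ be the odds ratio of the two actions, and let $\Phi_{ij}=\kappa_{ij}\mathrm P(\mathrm D_i\mathrm D_j)$ be the mean rate of successful collaborations.

**Theorem 4.** *On every finite network without isolated nodes, with $b>c\max_il_i$ and $0<p<1$,*

$$
\sum_{\text{edges }ij}\Phi_{ij}\,(1-s_{ij}-s_{ji})\ln\Omega_{ij}\ge0. \tag{17}
$$

*If $\mathrm P(\mathrm C_i)+\mathrm P(\mathrm C_j)>1$ on every edge, then some pair of neighbours is negatively correlated. If $\mathrm P(\mathrm C_i)+\mathrm P(\mathrm C_j)<1$ on every edge, then some pair of neighbours is positively correlated.*

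For the proof, stationarity at node $i$ gives $q\,\mathrm P(\mathrm C_i)=\sum_{j\sim i}\Phi_{ij}$. We use this to distribute the defections of $i$ among her edges, so that $\mathbb E[\mathcal L\ln\mu]=0$ becomes

$$
\sum_{\text{edges }ij}\Phi_{ij}\left\{\mathbb E\Big[\ln\frac{\mu(\eta)}{\mu(\eta^i)}\Big|\mathrm C_i\Big]+\mathbb E\Big[\ln\frac{\mu(\eta)}{\mu(\eta^j)}\Big|\mathrm C_j\Big]+\mathbb E\Big[\ln\frac{\mu(\eta)}{\mu(\eta^{ij})}\Big|\mathrm D_i\mathrm D_j\Big]\right\}=0 .
$$

Apply Eq. (9) to the fixed ordered pairs $(i,j)$ and $(j,i)$, and apply Eq. (10) to the last term. The logarithms of $\mathrm P(\mathrm C_i\mathrm C_j)$ and $\mathrm P(\mathrm D_i\mathrm D_j)$ each receive the coefficient $s_{ij}+s_{ji}-1$. Those of the two mixed probabilities receive the opposite coefficient. The expression in braces is therefore $-(1-s_{ij}-s_{ji})\ln\Omega_{ij}$ plus five relative entropies with positive coefficients. This proves Eq. (17).

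Now suppose that $\mathrm P(\mathrm C_i)+\mathrm P(\mathrm C_j)>1$ on every edge and that no edge is negatively correlated. Then $s_{ij}+s_{ji}>1$ and $\Omega_{ij}\ge1$ on every edge. Equation (17) forces every $\Omega_{ij}$ to equal one, so all the relative entropies vanish. Hence $\mu(\eta)/\mu(\eta^i)=\mathrm P(\mathrm C_i)/\mathrm P(\mathrm D_i)$ whenever $i$ cooperates, and $\mu$ is a product law. This contradicts the first condition in Eq. (6). The other assertion follows by reversing the inequalities for $s_{ij}+s_{ji}$ and $\Omega_{ij}$. ∎

## V. Discussion

On regular networks in the active phase, the assortment interpretation of Ref. [7] describes the steady state correctly for $p<\tfrac12$, where cooperators are a minority on average. For $p>\tfrac12$ they are a majority, yet a defector has more cooperating neighbours on average than a cooperator does. Cooperation persists there because a collaborating couple compares its own payoffs before and after a joint move. It does not require cooperators to outperform defectors. Accordingly, the threshold $b>lc$ is not Hamilton's rule for the realized assortment. By Theorem 2, that rule fails for all $p$ unless $b$ exceeds twice the threshold.

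Two predictions could be tested without knowing the details of a regular network. The curves $x(p)$ of all such networks in the active phase cross at $(\tfrac12,\tfrac12)$, and the correlation between neighbours changes sign at that point. The results also have a physical reading, since Eq. (1) describes the adsorption of dimers together with the desorption of monomers. Its limit $p=1$ is the classical dimer filling problem [14].

Some questions remain open. We have shown that $K_{l,l}$ and $K_{l+1}$ are extremal only to first order in $1/l$. The same two graphs are exactly extremal for the number of independent sets, normalized by the number of nodes [15], and it is natural to ask whether they are exactly extremal here for every $l$ and $p$. Our proofs also use coalitions of two in an essential way, and we make no claim about the sign of the assortment for larger coalitions.

## Appendix A: Large-degree limit without closure

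We prove Eq. (15). Here $\lesssim$ and $O(\cdot)$ hide constants that depend only on $p$. Put $u=1-x_0$, so that

$$
2pu^2=qx_0,\qquad q+2pu=q/u .
$$

Define $\varphi_i=\eta_i-u$, $S=M\eta$ and $Y=M\varphi$. Thus $S_i$ is the fraction of defectors around $i$, and $Y_i=S_i-u$. For a random variable $f$, write $|f|_k=(\mathbb E|f|^k)^{1/k}$. For a random vector $V$, write $\langle V\rangle=N^{-1}\sum_i\mathbb EV_i$ and $\|V\|_k=\langle|V|^k\rangle^{1/k}$. Products of vectors inside $\langle\cdot\rangle$ are taken componentwise. From Eq. (1),

$$
\mathcal L\eta_i=q(1-\eta_i)-2p\,\eta_iS_i=-\frac qu\varphi_i-2p\,\eta_iY_i . \tag{A1}
$$

### 1. Neighbourhoods are close to mean field

We first show that

$$
\|Y\|_3\lesssim l^{-1/2}. \tag{A2}
$$

For $z\in[0,1]$, let $g(z)=|z-u|/\max(z,u)$. Then $|z-u|\le g(z)\le1$, and $g$ is Lipschitz with constant $1/u$. Put $g_i=g(S_i)$. Choose $\gamma>1$ so close to one that

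$$
\varepsilon\equiv\min\Big\{u\big[q-2pu(\gamma-1)\big],\ q\Big[1-x_0\gamma\Big(1+\frac{\gamma-1}u\Big)\Big]\Big\}>0 .
$$

By Eq. (A1), $\mathcal LS_i=-(q/u)Y_i-2p\sum_jM_{ij}\eta_jY_j$. We claim that

$$
\operatorname{sgn}(Y_i)\,\mathcal LS_i\le-\varepsilon g_i+2\sum_jM_{ij}\,g_j\,\mathbf 1[g_j>\gamma g_i]. \tag{A3}
$$

The neighbours with $g_j>\gamma g_i$ contribute at most the last sum. For the remaining neighbours we use $\sum_jM_{ij}\eta_j=S_i$. The case $Y_i=0$ is trivial, and there are two others.

1. Suppose that $Y_i>0$. Then $Y_i=S_ig_i$ and $S_i>u$. Each remaining neighbour has $-Y_j\le ug_j\le u\gamma g_i$. These neighbours and the term $-(q/u)Y_i$ together contribute at most
$$
-S_ig_i\,(q/u-2pu\gamma)\le-\varepsilon g_i .
$$
2. Suppose that $Y_i<0$. Then $Y_i=-ug_i$ and $S_i=u(1-g_i)$. Only neighbours with $Y_j>0$ contribute positively, and they satisfy $Y_j=ug_j/(1-g_j)$ and $1-g_j\ge u$. If also $g_j\le\gamma g_i$, then
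$$
S_iY_j=u^2g_j\Big(1+\frac{g_j-g_i}{1-g_j}\Big)\le u^2\gamma g_i\Big(1+\frac{\gamma-1}{u}\Big).
$$
Since $2pu^2=qx_0$, the total contribution is at most $-qg_i+qx_0\gamma g_i\,[1+(\gamma-1)/u]\le-\varepsilon g_i$.

This proves Eq. (A3).

Fix an integer $k\ge3$ with $2\gamma^{1-k}\le\varepsilon/2$, and let $\Psi$ satisfy $\Psi'(z)=\operatorname{sgn}(z-u)\,g(z)^{k-1}$. Then $|\Psi''|\lesssim g^{k-2}$. The variable $S_i$ jumps by at most $2/l$, at a total rate of at most $(q+2p)l\le2l$. Taylor's theorem and Eq. (A3) give

$$
\mathcal L\Psi(S_i)\le-\varepsilon g_i^k+2\gamma^{1-k}\sum_jM_{ij}g_j^k+O\big(l^{-1}(g_i+l^{-1})^{k-2}\big).
$$

Take expectations and average over $i$. The left side vanishes and $M$ is doubly stochastic, so

$$
\|g\|_k^k\lesssim l^{-1}\big(\|g\|_k+l^{-1}\big)^{k-2}.
$$

Hence either $\|g\|_k\le1/l$ or $\|g\|_k^2\lesssim1/l$. Since $\|Y\|_3\le\|g\|_k$, Eq. (A2) follows.

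### 2. Removing one individual

Let $f$ and $h$ be functions of $\eta$ that change by at most $1/(ul)$ when one action is reversed. We show that

$$
|\mathbb E[\varphi_ifh]|\lesssim\big(|Y_i|_3+l^{-1}\big)\big(|f|_3+l^{-1}\big)\big(|h|_3+l^{-1}\big)+l^{-1}\big(|f|_3+|h|_3+l^{-1}\big). \tag{A4}
$$

Construct the process from independent Poisson clocks. A node clock, of rate $q$, sets its node to D. An edge clock, of rate $2p/l$, turns DD into CC and otherwise does nothing.

A clock shared by two copies of the process never increases the number of nodes at which they disagree. This is clear for node clocks. For an edge clock, the only case to check is that the edge is DD in exactly one copy. If it is CC in the other, two disagreements disappear. If it is mixed in the other, a single disagreement moves across the edge. A similar non-expansiveness property is used for matching queues [16].

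Write $\mathcal L=\mathcal L'+q(R-\mathrm{Id})$, where $R$ sets $i$ to D and $\mathcal L'$ omits the node clock of $i$. The equation $\mu\mathcal L=0$ is equivalent to

$$
\mu=\int_0^\infty qe^{-qt}\,\mu R\,e^{t\mathcal L'}\,dt. \tag{A5}
$$

Let $\xi(t)$ be the stationary process. Let $\zeta(t)$ start from $\xi(0)$ with $i$ set to D. It uses the same clocks as $\xi$, except that it ignores those of $i$ and of the edges at $i$.

The process generated by $\mathcal L'$ and started from $\zeta(0)$ agrees with $\zeta$ until some edge $ij$ rings while $\zeta_j=1$. From then on, $i$ cooperates. Given $\zeta$, such rings form a Poisson process of intensity $2pS_i(\zeta(t))$. Equation (A5) therefore gives

$$
\mathbb E[\eta_ifh]=\int_0^\infty qe^{-qt}\;\mathbb E\Big[e^{-2p\int_0^tS_i(\zeta(t'))\,dt'}\,(fh)(\zeta(t))\Big]dt. \tag{A6}
$$

Let $\nu_t$ count the rings of edges at $i$ up to time $t$. It is Poisson with mean $2pt$. Each such ring creates at most one disagreement outside $i$, so $\xi(t)$ and $\zeta(t)$ differ at no more than $\nu_t+1$ nodes. Consequently,

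$$
\big|f(\zeta(t))-f(\xi(t))\big|_3\lesssim(1+t)/l ,
$$

and the same holds for $h$ and $Y_i$.

We now make two replacements in the inner expectation of Eq. (A6).

1. Replace the exponential by $e^{-2put}$. We use $|e^{-a}-e^{-a'}|\le|a-a'|$ for $a,a'\ge0$, Hölder's inequality and the stationarity of $\xi$. The error is $\lesssim(1+t)^4$ times the first term on the right of Eq. (A4).
2. Replace $(fh)(\zeta(t))$ by $(fh)(\xi(t))$. The error is $\lesssim(1+t)^2$ times the second term on the right of Eq. (A4).

Both powers of $1+t$ are integrable against $qe^{-qt}$. What remains is $q(q+2pu)^{-1}\mathbb E[fh]=u\,\mathbb E[fh]$, which proves Eq. (A4).

### 3. The covariance equation

Define the symmetric matrix

$$
W=M(\mathrm{Id}+x_0M)^{-1}=\sum_{n\ge0}(-x_0)^nM^{n+1},
$$

and put $Z=W\varphi$. Every entry of $M^{n+1}$ lies in $[0,1/l]$, so $|W_{ij}|\le1/(ul)$. Since $M$ is doubly stochastic, it does not increase $\|\cdot\|_3$, so $\|Z\|_3\le\|Y\|_3/u$.

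Let $h_i=\sum_{j\sim i}W_{ij}\eta_j$, which satisfies $|h_i|\le1/u$. Apply Eq. (A4) with $(f,h)$ equal to $(Y_i,Z_i)$, $(1,1)$ and $(1,h_i)$. Averaging over $i$ and using Hölder's inequality and Eq. (A2), we find

$$
\langle\varphi YZ\rangle=O(l^{-3/2}),\qquad
\frac1N\sum_i\Big(|\mathbb E\varphi_i|+|\mathbb E[\varphi_ih_i]|\Big)=O(l^{-1/2}). \tag{A7}
$$

Equation (A1) can be rewritten as

$$
\mathcal L\varphi_i=-\frac qu\big[(\mathrm{Id}+x_0M)\varphi\big]_i-2p\,\varphi_iY_i. \tag{A8}
$$

Including the terms quadratic in the jumps, we obtain the exact formula

$$
\begin{aligned}
\mathcal L(\varphi^{\mathsf T}W\varphi)={}&-\frac{2q}{u}\sum_i\varphi_iY_i-4p\sum_i\varphi_iY_iZ_i\\
&+\sum_iW_{ii}\big[q(1-\eta_i)+2p\,\eta_iS_i\big]+2p\sum_{i,j}W_{ij}M_{ij}\eta_i\eta_j .
\end{aligned} \tag{A9}
$$

Take expectations. The left side vanishes, and the second term on the right is $O(Nl^{-3/2})$ by Eq. (A7).

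Because $\mathbb E[\mathcal L\eta_i]=0$, the third term has expectation

$$
2q\sum_iW_{ii}\,(x_0-\mathbb E\varphi_i)=2qx_0\operatorname{tr}W+O(Nl^{-3/2}).
$$

In the fourth term, write $\eta_i\eta_j=u^2+u\varphi_j+\varphi_i\eta_j$ and use Eq. (A7) again. Its expectation is $qx_0\operatorname{tr}(WM)+O(Nl^{-3/2})$. Hence

$$
\langle\varphi Y\rangle=\frac{ux_0}{2N}\sum_a\frac{\lambda_a(2+\lambda_a)}{1+x_0\lambda_a}+O(l^{-3/2}).
$$

Now

$$
\frac{\lambda(2+\lambda)}{1+x_0\lambda}=2\lambda+(1-2x_0)\frac{\lambda^2}{1+x_0\lambda},
$$

and $\operatorname{tr}M=0$. It follows that

$$
\langle\varphi Y\rangle=ux_0\Big(\frac12-x_0\Big)\frac\Lambda l+O(l^{-3/2}). \tag{A10}
$$

Finally, $\langle\varphi\rangle=x_0-x$. Averaging Eq. (A8) and using the definition of $r$, we have

$$
x-x_0=\frac{x_0}{u(1+x_0)}\,\langle\varphi Y\rangle,\qquad
r\,x(1-x)=\langle\varphi Y\rangle-(x-x_0)^2 .
$$

The first identity and Eq. (A10) give the expansion of $x$. In particular, $x-x_0=O(1/l)$ by Eq. (16). By Theorem 1, $x(1-x)$ is bounded below by a positive constant that depends only on $p$. The second identity then gives $r=\langle\varphi Y\rangle/(ux_0)+O(l^{-2})$, which completes the proof of Theorem 3. ∎
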